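# Sharp specificity conditions for the nonparametric identification of joint causal effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Causal specificity assumes that each outcome has few causes and each treatment has few effects, without saying which they are. Miao (2025) showed that, under confounding bridge and completeness conditions, it identifies the joint effect of any two treatments in a nonparametric model. This paper shows that his specificity assumption identifies the joint effect of all treatments, and replaces that assumption by a necessary and sufficient graphical condition. With $K$ treatments, $P$ outcomes, at most $a$ causes per outcome and at most $b$ effects per treatment, identification holds exactly when $a/K$ and $b/P$ are both below $1/2$ and one of them is below $1/4$. These constants survive asymptotically for a multivariate confounder that needs $r$ outcomes and $s$ treatments as proxies, unless both $r$ and $s$ are of at least logarithmic order. The logarithmic threshold is found with its exact constant when one of $r,s$ is much larger than the other, and within a factor of two otherwise.

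**Keywords:** Causal specificity; Confounding bridge; Multiple outcomes; Multiple treatments; Proximal causal inference; Unmeasured confounding

## 1. Introduction

Unmeasured confounding is the main obstacle to reading an observed association as a causal effect. When many treatments and outcomes are recorded, one may hope to overcome it because most treatments do not affect most outcomes. The idea goes back to the specificity criterion of Hill (1965). Absent effects also underlie proximal causal inference (Miao et al., 2018), but there the analyst must name them. Miao (2025) asked only for a bound on the number of effects that are present, and called this causal specificity.

His most general identification result, his Theorem 5, concerns a nonparametric outcome model. It recovers the direct causes of each outcome and the joint effect of any two treatments. For a larger set of treatments it requires an outcome on which their joint effect is zero or already identified. He attributes the identification of all joint effects in his linear model to linearity. Three questions remain:

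1. Is the restriction to two treatments necessary?
2. How much specificity does identification require?
3. What happens when the confounder is too rich for a single treatment and a single outcome to serve as its proxies?

This paper answers the first two questions exactly and the third asymptotically. The restriction to two treatments can be removed, because a joint intervention can be carried out one treatment at a time, with a different negative control outcome at each step. The required specificity is the connectedness of a graph of null effects. For multivariate confounders, the tolerable proportion of nonzero effects does not fall as proxies are added until their number is logarithmic in the size of the study. Beyond that order, identification can fail.

Section 2 states the model and assumptions. Section 3 gives the necessary and sufficient condition. Section 4 treats multivariate confounders, and Section 5 discusses related work and limitations. All proofs are in the supplementary material at the end.

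## 2. Causal specificity in the nonparametric model

### 2.1. Notation and problem setting

Let $X=(X_1,\dots,X_K)$ be the treatments, $Y=(Y_1,\dots,Y_P)$ the outcomes and $U$ an unobserved confounder, with $K,P\ge3$. Each variable may be a vector, and inequalities between vectors are coordinatewise. Write $X_S$ for the subvector indexed by $S$ and $X_{\bar S}$ for the rest. As in Miao (2025), the outcome model is

$$Y_p=Y_p(X,U,\varepsilon_p),\qquad \varepsilon_p\perp\!\!\!\perp (X,U),\qquad p=1,\dots,P. \tag{1}$$

The structural functions, the dependence among the errors and the model for $X$ given $U$ are unspecified. The potential outcomes are $Y_p(x)=Y_p(x,U,\varepsilon_p)$. The set $\mathcal X_p$ of direct causes of $Y_p$ consists of those $k$ for which $X_k\perp\!\!\!\perp Y_p\mid (U,X_{\bar k})$ fails.

For a set $B$ of outcomes, let $F_B(\cdot\mid x,u)$ be the law of $Y_B$ given $X=x,U=u$. Let $\pi(\cdot\mid x)$ be the law of $U$ given $X=x$, and put

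$$\Phi_B(\cdot\mid x,x')=\int F_B(\cdot\mid x,u)\,\pi(du\mid x').$$

Under (1), $\Phi_p(\cdot\mid x,x')$ is the law of $Y_p(x)$ given $X=x'$.

Let $\mu$ be the product of the marginal laws of $X_1,\dots,X_K$. For a set $D$ of treatments, let $\mu^D$ be the law of the pair $(x,x')$ obtained by drawing $x$ from $\mu$ and redrawing its coordinates in $D$ independently. "For almost all $(x,x')$" means $\mu^D$-almost everywhere for every $D$. For discrete treatments this covers all pairs of treatment values.

I say that *all effects are identified* if the law of $(X,Y)$ determines, for every $p$, the set $\mathcal X_p$ and the law $\Phi_p(\cdot\mid x,x')$ for almost all $(x,x')$. The marginal law of $Y_p(x)$ is then determined too.

I say that *identification fails* if two models with finitely valued variables satisfy the assumptions and give the same law of $(X,Y)$, yet for some $p$ differ both in $\mathcal X_p$ and in the marginal law of some $Y_p(x)$.

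### 2.2. The causal specificity assumption

A graph $G$ is a set of arrows from treatments to outcomes.

**Assumption 1 (Causal specificity).** There is a graph $G$ in a known class $\mathcal G$ such that, for every $p$, the set $\mathcal X_p$ is contained in the parents of $p$ in $G$.

Two classes are of particular interest.

- $\mathcal G_0$ is the class used by Miao (2025, Assumption 2). Any two outcomes together have at most $(K-1)/2$ parents, and each treatment has at most $(P-1)/2$ children.
- $\mathcal G(a,b)$, for integers $a,b\ge1$, consists of the graphs in which each outcome has at most $a$ parents and each treatment has at most $b$ children.

Since the true graph is unknown, identification involves comparing two candidates $G$ and $\tilde G$. Their *common null graph* $N=N(G,\tilde G)$ is the bipartite graph on all treatments and outcomes that joins $k$ to $p$ when neither candidate contains the arrow $k\to p$. Write $N(B)$ for the treatments joined to every outcome in $B$, and $N_k$ for the outcomes joined to treatment $k$.

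### 2.3. Confounding bridges and completeness

**Assumption 2.**

(i) *Positivity.* The law of $(X,U)$ has the same null sets as the product of $\mu$ and the law of $U$.

(ii) *Confounding bridge.* For all $p\ne q$ and $y$ there is a function $h$ with
$$\operatorname{pr}(Y_p\le y\mid X,U)=E\{h(Y_q,X)\mid X,U\},$$
and $\int|h(w,x)|\,\Phi_q(dw\mid x,x')<\infty$ for almost all $(x,x')$.

(iii) *Completeness.* One of the following holds:

- (a) for all $k,p$, if $E\{g(Y_p,X_{\bar k})\mid X\}=0$ almost surely, then $g=0$ almost surely;
- (b) for all $k$, if $E\{g(U,X_{\bar k})\mid X\}=0$ almost surely, then $g=0$ almost surely.

The bridge equation and (iii)(a) are the conditions of Miao (2025), and (iii)(b) is the form of completeness used by Miao et al. (2018). He writes the bridge for densities. The proofs below also apply to that version, with densities at almost every $y$ in place of distribution functions.

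I have made two regularity conditions explicit. Positivity ensures that every combination of treatments can occur at every level of $U$. Integrability allows a bridge to be averaged over a counterfactual law, and it is automatic for bounded bridges or finitely valued outcomes.

## 3. Identification of joint effects

### 3.1. A necessary and sufficient condition

**Theorem 1 (Identification).** *Consider Model (1) under Assumptions 1 and 2.*

*(a) If $N(G,\tilde G)$ is connected for all $G,\tilde G\in\mathcal G$, then all effects are identified.*

*(b) Otherwise identification fails, even among models that satisfy both forms of completeness.*

**Corollary 1.** *Consider Model (1) under Assumptions 1 and 2.*

*(a) If $\mathcal G=\mathcal G_0$, then all effects are identified.*

*(b) If $\mathcal G=\mathcal G(a,b)$, then all effects are identified when*
$$(4a<K\ \text{ and }\ 2b<P)\qquad\text{or}\qquad(2a<K\ \text{ and }\ 4b<P), \tag{2}$$
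*and identification fails otherwise.*

Part (a) gives the joint effect of any number of treatments under Miao's own specificity assumption. It contains all four conclusions of his Theorem 5, with no extra condition on an unaffected outcome or a known effect. The first alternative in (2) lies within his assumption. The second lies outside it, and allows nearly half of the treatments to affect each outcome.

In his linear model, the regression coefficients of $Y$ on $X$ are the causal effects plus a rank-one matrix with nonzero entries. Two explanations of the coefficients have the same rank-one part on $N$. Connectedness is the classical condition for these entries to determine the matrix (Singer and Cucuringu, 2010), and related conditions for additive two-way tables are due to Terbeck and Davies (1998). Theorem 1 shows that the nonparametric model needs no stronger graphical condition than the linear one.

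### 3.2. How joint effects are recovered

Take $K=P=7$. Let $X_1$ affect $(Y_1,Y_2,Y_3)$, let $X_2$ affect $(Y_1,Y_4,Y_5)$, let $X_3$ affect $(Y_1,Y_6,Y_7)$, and let there be no other effects. This graph is in $\mathcal G_0$. Every outcome is affected by $(X_1,X_2,X_3)$, so no outcome is a negative control for their joint effect on $Y_1$. Corollary 1 nevertheless identifies that effect.

To see the mechanism, suppose that $U$ and every outcome have the same finite number of levels, and that the matrices $Q_p(x)=\{\operatorname{pr}(Y_p=y\mid X=x,U=u)\}_{y,u}$ are invertible. The bridges are $H_{p,q}(x)=Q_p(x)Q_q(x)^{-1}$. Choose an outcome $q_k$ unaffected by $X_k$, and let $z_k=(x_1,\dots,x_k,x'_{k+1},\dots,x'_K)$. Since $Q_{q_k}(z_{k-1})=Q_{q_k}(z_k)$, the following product telescopes:

$$f\{Y_p(x)\mid X=x'\}=H_{p,q_K}(z_K)\,H_{q_K,q_{K-1}}(z_{K-1})\cdots H_{q_2,q_1}(z_1)\,f(Y_{q_1}\mid X=x').$$

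Here $f$ denotes a vector of probabilities. Each treatment is changed while the calculation is tracking an outcome that it does not affect. The proof of Theorem 1 follows this idea without inverting any operator.

## 4. Extension: multivariate confounders

### 4.1. Proxies formed from several variables

Assumption 2 asks every single treatment and outcome to carry full information about $U$. With binary treatments, (iii)(b) confines $U$ to two levels. The next assumption lets $r\le P$ outcomes and $s\le K$ treatments carry that information together.

**Assumption 3 (Proxies of order $(r,s)$).** Positivity holds, together with the following.

(i) *Specificity.* For some $G\in\mathcal G$ and every $B$ with $|B|\le r$, the law $F_B(\cdot\mid x,u)$ depends on $x$ only through the parents in $G$ of the members of $B$.

(ii) *Confounding bridge.* For all sets of outcomes $A,B$ with $|A|\le r=|B|$ and all $y$, there is a function $h$ with
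$$\operatorname{pr}(Y_A\le y\mid X,U)=E\{h(Y_B,X)\mid X,U\},$$
and $\int|h(w,x)|\,\Phi_B(dw\mid x,x')<\infty$ for almost all $(x,x')$.

(iii) *Completeness.* For every set $S$ of $s$ treatments, if $E\{g(U,X_{\bar S})\mid X\}=0$ almost surely, then $g=0$ almost surely.

Condition (i) holds if the errors are jointly independent of $(X,U)$ and each structural function involves only its parents. For finitely valued variables, (ii) and (iii) follow from full-rank conditions. The case $r=s=1$ is that of Section 3 with completeness in form (b).

Given $N$, start with the sets $N(B)$ for which $|B|=r$ and $|N(B)|\ge s$. As long as two sets share at least $s$ treatments, replace them by their union. Call the final sets *clusters*. Every starting set lies in exactly one cluster, and distinct clusters share fewer than $s$ treatments.

**Proposition 1.** *Suppose that, for all $G,\tilde G\in\mathcal G$, the set of all treatments is a cluster and $|N(p)|\ge s$ for every $p$. Then all effects are identified under Model (1) and Assumption 3.*

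**Proposition 2.** *Suppose that for some $G,\tilde G\in\mathcal G$ there are a nonempty set $\mathcal D$ of treatments and an outcome $o$ with $N(o)\cap\mathcal D=\emptyset$, such that every set $B$ of $r$ outcomes satisfies*
$$N(B)\subseteq\mathcal D,\qquad\text{or}\qquad N(B)\cap\mathcal D=\emptyset,\qquad\text{or}\qquad |N(B)|\le s. \tag{3}$$
*Then identification fails under Model (1) and Assumption 3. If $r=s=1$, the two models also satisfy Assumption 2(iii)(a).*

### 4.2. How rich can the confounder be?

Let $K,P\to\infty$ with $\log P/\log K$ bounded away from zero and infinity. Let $a,b,r,s$ vary with $K$ so that $\log(rs)=o(\log K)$ and

$$\frac aK\to\rho_1,\qquad \frac bP\to\rho_2,\qquad \frac{\log K}{r}\to\lambda_1,\qquad \frac{\log P}{s}\to\lambda_2,$$

where $\rho_1,\rho_2\in(0,1)$ and $\lambda_1,\lambda_2\in[0,\infty]$. When $\rho_1,\rho_2<1/2$, put

$$\kappa=\max\left\{1-2\rho_1,\ \frac{1-4\rho_2}{1-2\rho_2}\right\}\in(0,1).$$

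**Theorem 2 (Multivariate confounders).** *Under Model (1) and Assumption 3 with $\mathcal G=\mathcal G(a,b)$, the following hold for all large $K$.*

*(a) All effects are identified if*
$$\max(\rho_1,\rho_2)<\tfrac12,\qquad \min(\rho_1,\rho_2)<\tfrac14,\qquad \max(\lambda_1,\lambda_2)>\log(1/\kappa).$$

*(b) Identification fails if $\max(\rho_1,\rho_2)>1/2$, or if $\min(\rho_1,\rho_2)>1/4$, or if $\max(\rho_1,\rho_2)<1/2$ and $\lambda_1+\lambda_2<\log(1/\kappa)$.*

The direct way to identify a bridge from $r$ outcomes to one more is to find $s$ treatments that affect none of these $r+1$ outcomes under either candidate graph. Counting parents guarantees this when $2(r+1)a\le K-s$, which allows a proportion of only about $1/(2r+2)$. Theorem 2 removes this loss. For example, if $\rho_1<1/4$ and $\rho_2<1/2$, then $\kappa>1/2$, so every $r\le\log_2K$ is allowed.

The limit on the confounder is sharp in two regimes. If $s/\log P\to\infty$, parts (a) and (b) meet at
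$$r\sim\frac{\log K}{\log(1/\kappa)}.$$
If $r/\log K\to\infty$, they meet at $s\sim\log P/\log(1/\kappa)$. In general the two bounds differ by at most a factor of two.

## 5. Discussion

### 5.1. Relation to other approaches

Other results with unknown negative controls use additional structure. Miao et al. (2023) require a model for the treatments and the confounder. Wu et al. (2023) identify joint effects assuming that the treatments, and also the outcomes, are conditionally independent given $U$. Saha et al. (2026) use conditional independence with a categorical confounder. Yu et al. (2025) allow invalid treatment proxies when valid outcome proxies are known, and Rakshit et al. (2025) study invalid proxies in linear models. None of these structures is assumed here. Miao (2025) refers to a supplement for multivariate confounders. I have not seen it, and my comparisons are with his main text.

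Several tools are borrowed. Transferring a known effect through one bridge is the idea of part (d) of Miao's Theorem 5, and nested bridges appear in longitudinal proximal inference (Ying et al., 2023). Merging clusters parallels gluing in bipartite rigidity (Kalai et al., 2016), a theory that yields conditions for completing generic low-rank matrices (Garamvölgyi et al., 2025). The counting in Lemma 3 below is in the style of Kővári et al. (1954) and of dependent random choice (Fox and Sudakov, 2011). The counterexamples use an additive form of secret sharing (Shamir, 1979).

### 5.2. Limitations and extensions

Theorem 2 does not settle its boundary cases or the range $\max(\lambda_1,\lambda_2)\le\log(1/\kappa)\le\lambda_1+\lambda_2$. This range reflects the familiar gap between counting bounds and random constructions for graphs without a given complete bipartite subgraph. The counterexamples have strongly dependent errors, which Model (1) permits, so narrower models may tolerate richer confounders. Finally, the results concern identification only. Composing bridges can compound ill-posedness, and estimation needs separate study.

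## Supplementary material

### S1. Agreement between two models

In Sections S1 and S2, take two models with the same law of $(X,Y)$, whose graphs are $G$ and $\tilde G$. Tildes mark the second model. Both models satisfy Assumption 3, or both satisfy Assumptions 1 and 2, in which case $r=s=1$.

By positivity, choose $\pi(\cdot\mid x)$ equivalent to the law of $U$ for every $x$. For $|B|\le r$, choose a version of $F_B$ that involves only the parents of $B$. Under Assumption 1 this is possible because, under a product measure, a function that is almost everywhere free of each of several coordinates is almost everywhere free of them all. Changing $F_B$ on a null set changes $\Phi_B(\cdot\mid x,x')$ only for $x$ in a $\mu$-null set. Hence $\Phi_B$ is well defined for almost all $(x,x')$.

Say that *$B$ agrees on $D$* if $\Phi_B=\tilde\Phi_B$ holds $\mu^D$-almost everywhere.

**Lemma 1.**

*(a) Every $B$ with $|B|\le r$ agrees on $\emptyset$. If $B$ agrees on $D$ and $k\in N(B)$, then $B$ agrees on $D\cup\{k\}$.*

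*(b) Let $|A|\le r=|B|$, and let both $A$ and $B$ agree on some $S$ with $|S|=s$. If the first model satisfies only Assumption 2(iii)(a), suppose also that $S\subseteq N(B)$. Then $A$ agrees on every $D$ on which $B$ agrees.*

*Proof.* (a) The law $\Phi_B(\cdot\mid x,x)$ is the observed law of $Y_B$ given $X=x$, so $B$ agrees on $\emptyset$. Now let $k\in N(B)\setminus D$. Draw $(x,x')$ from $\mu^{D\cup\{k\}}$, and let $x''$ be $x$ with $x_k$ replaced by $x'_k$. Then $(x'',x')$ has law $\mu^D$, and $\Phi_B(\cdot\mid x,x')=\Phi_B(\cdot\mid x'',x')$ in both models.

(b) Assume $A\neq B$, fix $y$, and let $h,\tilde h$ be the bridges in the two models. Write $\Phi_A(y\mid x,x')$ for the distribution function. Integrating the bridge equations over the confounder gives, for almost all $(x,x')$,

$$\Phi_A(y\mid x,x')=\int h(w,x)\,\Phi_B(dw\mid x,x'),\qquad \tilde\Phi_A(y\mid x,x')=\int\tilde h(w,x)\,\tilde\Phi_B(dw\mid x,x').$$

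Put $g(u,x)=\int(h-\tilde h)(w,x)\,F_B(dw\mid x,u)$. If $B$ agrees on $D$, then $\mu^D$-almost everywhere both bridges are integrable against $\Phi_B$. In particular, $D=\emptyset$ shows that $g$ is defined almost everywhere. Fubini's theorem gives, $\mu^D$-almost everywhere,

$$\Phi_A(y\mid x,x')-\tilde\Phi_A(y\mid x,x')=\int(h-\tilde h)(w,x)\,\Phi_B(dw\mid x,x')=\int g(u,x)\,\pi(du\mid x'). \tag{S1}$$

For $D=S$ the left side vanishes. Thus, for almost every fixed value $v$ of $x_S$,
$$E\{g(U,v,X_{\bar S})\mid X\}=0\quad\text{almost surely}.$$
Completeness for $U$ gives $g=0$ almost everywhere.

Under Assumption 2(iii)(a) instead, $F_B$ does not involve $x_S$. The middle term of (S1) then gives $E\{(h-\tilde h)(Y_B,v,X_{\bar S})\mid X\}=0$, so this integrand vanishes almost surely. Its conditional expectation given $(X,U)$ is $g(U,v,X_{\bar S})$, so again $g=0$ almost everywhere.

Now (S1) vanishes for every $D$ on which $B$ agrees. Letting $y$ range over rational points finishes the proof. ∎

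**Lemma 2.** *Let $S$ be a set of $s$ treatments containing $k$. Draw $(x,x')$ from $\mu^S$, and obtain $x^*$ from $x$ by independently redrawing its $k$th coordinate. Under Assumption 2(iii)(a), suppose that some outcome is not a child of $k$ in the model's graph. Then $k\notin\mathcal X_p$ if and only if $\Phi_p(\cdot\mid x,x')=\Phi_p(\cdot\mid x^*,x')$ almost surely.*

*Proof.* If $k\notin\mathcal X_p$, then $F_p$ has a version free of $x_k$, which gives the equality.

Conversely, fix a rational $y$. For almost all fixed $x_S$ and $x^*_k$, the function
$$g(u,x_{\bar S})=F_p(y\mid x,u)-F_p(y\mid x^*,u)$$
satisfies $E\{g(U,X_{\bar S})\mid X\}=0$. Completeness for $U$ gives $g=0$.

Under Assumption 2(iii)(a), take an outcome $q$ that is not a child of $k$. If $q=p$ there is nothing to prove. Otherwise, with $h$ the bridge from $q$ to $p$,
$$g(U,X_{\bar k})=E\{h(Y_q,x_k,X_{\bar k})-h(Y_q,x^*_k,X_{\bar k})\mid X,U\}.$$
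The integrand has conditional mean zero given $X$, so it vanishes, and again $g=0$. In either case $F_p$ is almost everywhere free of $x_k$. ∎

Both $(x,x')$ and $(x^*,x')$ have law $\mu^S$. Therefore, if $p$ agrees on every set, Lemma 2 gives $\mathcal X_p=\tilde{\mathcal X}_p$.

### S2. Proofs of Theorem 1(a) and Proposition 1

*Proof of Theorem 1(a).* Let $p,q$ have a common neighbour $k$ in $N$. By Lemma 1(a), both agree on $\{k\}$. By Lemma 1(b), applied in both directions, they agree on exactly the same sets. Since $N$ is connected, all outcomes agree on the same sets.

If they agree on $D$ and $k$ is any treatment, choose $q\in N_k$. Then $q$, and hence every outcome, agrees on $D\cup\{k\}$. Induction from $D=\emptyset$ gives agreement on every set. Lemma 2 then identifies the direct causes. ∎

*Proof of Proposition 1.* Call two sets of $r$ outcomes equivalent if they agree on the same sets. I claim that each set $C$ arising in the merging process is $\bigcup_{B\in\mathcal B}N(B)$ for a family $\mathcal B$ of mutually equivalent sets.

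Whenever this holds, the members of $\mathcal B$ agree on every $D\subseteq C$. Indeed, add the elements $k$ of $D$ one at a time, each time applying Lemma 1(a) to a member $B$ with $k\in N(B)$.

The claim holds initially. If $C$ and $C'$ share a set $S$ of $s$ treatments, all members of both families agree on $S$. They are then equivalent by Lemma 1(b), which proves the claim for $C\cup C'$.

Since the set of all treatments is a cluster, some $B$ of size $r$ agrees on every set. Each outcome $p$ agrees on any $s$ elements of $N(p)$, by Lemma 1(a). Lemma 1(b) shows that $p$ agrees on every set, and Lemma 2 completes the proof. ∎

### S3. Proofs of Proposition 2, Theorem 1(b) and Corollary 1

*Proof of Proposition 2.*

**Treatments and confounder.** Take a prime $\ell>K$, so that $\ell$ is odd, and let $V=\mathbb F_\ell^s$. Put $\delta_k=(1,k,\dots,k^{s-1})\in V$. Any $s$ of these vectors are linearly independent. Let $\tilde\delta_k=-\delta_k$ for $k\in\mathcal D$, and $\tilde\delta_k=\delta_k$ otherwise.

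Let $X$ be $0$ with probability $1/2$ and otherwise uniform on $\mathbb F_\ell^K$. Independently, let $\xi$ be $0$ with probability $1/2$ and otherwise uniform on $V$. Set
$$U=\sum_k\delta_kX_k+\xi,\qquad \tilde U=\sum_k\tilde\delta_kX_k+\xi.$$
Positivity holds in both models. Also
$$E\{g(U,X_{\bar S})\mid X=x\}=\tfrac12\,g\Big(\sum_k\delta_kx_k,\,x_{\bar S}\Big)+\tfrac12\,\bar g(x_{\bar S}),$$
where $\bar g$ is the average of $g$ over $V$. As $x_S$ varies, $\sum_k\delta_kx_k$ runs through $V$. If the display vanishes identically, averaging gives $\bar g=0$ and then $g=0$. This proves completeness, and the second model is treated in the same way.

**Signals.** Let $\mathcal I$ consist of $\{o\}$ and all sets of $r$ outcomes. For each $I\in\mathcal I$, choose an invertible linear map $L_I$ on $V$ such that $L_I\tilde\delta_k=\delta_k$ for all $k\in N(I)$. Take the identity if $N(I)\cap\mathcal D=\emptyset$, which includes $I=\{o\}$. Otherwise take minus the identity if $N(I)\subseteq\mathcal D$. In the remaining case $|N(I)|\le s$ by (3), and linear independence provides $L_I$.

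Put $\Delta_{Ik}=L_I\tilde\delta_k-\delta_k$, and let $A_I$ be the set of parents in $G$ of members of $I$. Define
$$Z_I(x,u)=u+\sum_{k\in A_I}\Delta_{Ik}x_k,\qquad \tilde Z_I(x,u)=L_Iu-\sum_{k\notin A_I}\Delta_{Ik}x_k.$$
Since $\Delta_{Ik}=0$ on $N(I)$, the function $\tilde Z_I$ involves only parents of $I$ in $\tilde G$. With $m_I(x)=\sum_k\delta_kx_k+\sum_{k\in A_I}\Delta_{Ik}x_k$,
$$Z_I(X,U)=m_I(X)+\xi,\qquad \tilde Z_I(X,\tilde U)=m_I(X)+L_I\xi.$$
These have the same law given $X$, because $L_I\xi$ has the law of $\xi$.

**Outcomes.** Write $Z_I=\sum_{p\in I}Z_{Ip}$ by giving the term in $u$ to any member of $I$, and each nonzero term in $x_k$ to a child of $k$ in $I$. Set $Z_{Ip}=0$ for $p\notin I$.

Independently of $(X,\xi)$, draw $J$ uniformly from $\mathcal I$, and then draw $(R_1,\dots,R_P)$ uniformly from the elements of $V^P$ with $\sum_{p\in J}R_p=0$. Set
$$Y_p=Z_{Jp}(X,U)+R_p,\qquad \varepsilon_p=(J,R_p).$$
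Construct the second model in the same way from $\tilde Z_I$ and $\tilde G$. The errors are jointly independent of the treatments and confounder, and each structural function involves only its parents. So (1) and Assumption 3(i) hold.

Given $(X,U,J)$, the vector $Y$ is uniform on $\{y:\sum_{p\in J}y_p=Z_J(X,U)\}$. The two models therefore have the same law of $(X,Y)$.

**Bridges.** Let $\omega=1/|\mathcal I|$, and for $B\in\mathcal I$ put $W_B=\sum_{p\in B}Y_p$. If $J\ne B$, the indicator of $B$ is not a multiple of that of $J$, so $W_B$ is uniform on $V$. Hence, given $(X,U)$, the variable $W_B$ equals $Z_B(X,U)$ with probability $\omega$ and is otherwise uniform.

For fixed $x$, the map $u\mapsto Z_B(x,u)$ is a bijection. Any function of $u$ can thus be written as $\psi\{Z_B(x,u)\}$, and it is the conditional expectation of $\{\psi(W_B)-(1-\omega)\bar\psi\}/\omega$. This proves Assumption 3(ii), and the same argument applies to the second model.

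If $r=s=1$, then given $X$ the outcome $Y_p$ equals $m_{\{p\}}(X)$ with probability $\omega/2$ and is otherwise uniform. The coefficient of $x_k$ in $m_{\{p\}}$ is $\delta_k$ or $L_{\{p\}}\tilde\delta_k$, and so is nonzero. The completeness argument above then proves Assumption 2(iii)(a) as well.

**Different effects.** Take $k\in\mathcal D$. Then $\Delta_{\{o\}k}=-2\delta_k\ne0$, so $x_k$ appears in exactly one of $Z_{\{o\}}$ and $\tilde Z_{\{o\}}$. Thus $X_k$ is a direct cause of $Y_o$ in exactly one model.

Each of $U$ and $\tilde U$ equals $0$ with probability $1/4$ and is otherwise uniform. Let $e_k$ be the $k$th unit vector. In both models, $Y_o(e_k)$ is a mixture of the uniform law and an atom of weight $\omega/4$. The atom is at $0$ in one model and at $\pm2\delta_k$ in the other. ∎

*Proof of Theorem 1(b).* If $N$ is disconnected, some treatment $k$ and some outcome $o$ lie in different components. Let $\mathcal D$ be the set of treatments in the component of $k$. Each $N(B)$ lies within one component, so (3) holds for all $r,s$. Apply Proposition 2. ∎

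*Proof of Corollary 1.* Take two graphs in $\mathcal G_0$. Any two outcomes have at most $K-1$ parents in the two graphs together, so they have a common neighbour in $N$. Each treatment has at most $P-1$ children in the two graphs together, so it has a neighbour in $N$. Thus $N$ is connected. The same argument covers the first alternative in (2), and exchanging treatments and outcomes covers the second.

If (2) fails, one of three cases occurs, and in each we can make $N$ disconnected.

- If $2a\ge K$, divide the $K$ arrows into one outcome as evenly as possible between $G$ and $\tilde G$. That outcome is isolated in $N$.
- If $2b\ge P$, do the same with the $P$ arrows out of one treatment.
- If $4a\ge K$ and $4b\ge P$, split the treatments into nonempty intervals $S_1,S_2$ of size at most $2a$, and the outcomes into nonempty intervals $T_1,T_2$ of size at most $2b$. Put each pair $(k,p)$ in $(S_1\times T_2)\cup(S_2\times T_1)$ into $G$ if $k+p$ is even, and into $\tilde G$ otherwise.

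In each case both graphs are in $\mathcal G(a,b)$, and Theorem 1(b) applies. ∎

### S4. Proof of Theorem 2(a)

For a set $C$ of treatments and a set $T$ of outcomes, the *density* of $(C,T)$ is the proportion of $C\times T$ that lies in $N$. Put $\eta_0=\exp\{-\max(\lambda_1,\lambda_2)\}$. I repeatedly use the following fact: if numbers in $[0,1]$ have mean at least $\eta$, then a proportion at least $\eta-\theta$ of them are at least $\theta$.

**Lemma 3.** *Fix $\eta\in(\eta_0,1)$ and $\gamma>0$. There is $c>0$ such that the following holds for all large $K$, uniformly in $N$. Suppose $|C|\ge\gamma K$, $|T|\ge\gamma P$, and $(C,T)$ has density at least $\eta$. Then some $B\subseteq T$ with $|B|=r$ satisfies $|N(B)\cap C|\ge s$, and the cluster containing $N(B)$ contains at least $cK$ members of $C$.*

*Proof.* Fix $\eta_0<\theta'<\theta<\eta$.

*Case $\lambda_1\ge\lambda_2$.* Let $t=|T|$ and $d=\lceil\theta t\rceil$. Let $C_1$ be the members of $C$ with at least $d$ neighbours in $T$. Then $m=|C_1|\ge(\eta-\theta)\gamma K$. For each $k\in C_1$, fix $T_k\subseteq N_k\cap T$ of size $d$.

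Draw $k,j$ independently and uniformly from $C_1$. By the Cauchy–Schwarz inequality, $E|T_k\cap T_j|\ge d^2/t\ge\theta d$. So the event $\mathcal E=\{|T_k\cap T_j|\ge\theta'd\}$ has probability at least $\theta-\theta'$.

Draw $p_1,\dots,p_r$ independently and uniformly from $T_k$. On $\mathcal E$, also draw $q_1,\dots,q_r$ independently and uniformly from $T_k\cap T_j$. The probability that $\mathcal E$ holds and two of these $2r$ outcomes coincide is at most $2r^2/(\theta'd)=o(1)$.

For a tuple $\tau$ of outcomes, let $n(\tau)$ be the number of members of $C_1$ whose chosen set contains all entries of $\tau$. Call $\tau\in T^{r+1}$ *thin* if $n(\tau)<s$. For $1\le i\le r$, the probability that $\mathcal E$ holds and $(q_1,\dots,q_i,p_i,\dots,p_r)$ is thin is at most

$$\sum_{\tau\text{ thin}}\frac{n(\tau)}m\cdot\frac{n(\tau_1,\dots,\tau_i)}m\cdot\frac1{(\theta'd)^i\,d^{\,r+1-i}}\ \le\ \frac{s}{m^2}\cdot\frac{m\,d^{\,i}\,t^{\,r+1-i}}{(\theta')^i\,d^{\,r+1}}\ \le\ \frac{s}{m(\theta')^{r+1}}.$$

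Since $\log(1/\theta')<\lambda_1$ and $rs=K^{o(1)}$, the sum of these bounds over $i$ tends to zero. Hence, with probability at least $(\theta-\theta')/2$, the event $\mathcal E$ holds, the $2r$ outcomes are distinct, and none of these $r$ tuples is thin. Call this success.

Put $B_i=\{q_1,\dots,q_i,p_{i+1},\dots,p_r\}$ for $0\le i\le r$. On success, $N(B_{i-1})$ and $N(B_i)$ share at least $s$ members of $C$ for each $i$. All the sets $N(B_i)$ therefore lie in one cluster, and it contains $j\in N(B_r)$.

Now $j$ is independent of $(k,p_1,\dots,p_r)$. Fix a value of the latter for which the conditional probability of success is at least $(\theta-\theta')/2$. The cluster of $N(B_0)$ then contains at least $(\theta-\theta')m/2$ members of $C$.

*Case $\lambda_2>\lambda_1$.* Let $m=|C|$, and let $T_1$ be the members of $T$ with at least $\theta m$ neighbours in $C$. Then $t=|T_1|\ge(\eta-\theta)\gamma P$.

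Draw $p$ uniformly from $T_1$, and then $k_0,\dots,k_s$ independently and uniformly from $N(p)\cap C$. Two of them coincide with probability at most $(s+1)^2/(\theta m)=o(1)$. The probability that they have fewer than $r$ common neighbours in $T_1$ is at most
$$m^{s+1}\cdot\frac rt\cdot(\theta m)^{-(s+1)}=\frac r{t\,\theta^{s+1}}=o(1),$$
because $\log(1/\theta)<\lambda_2$ and $r=P^{o(1)}$.

We can thus fix $(p,k_1,\dots,k_s)$ so that, for at least $\theta m/2$ values of $k_0$, the treatments $k_0,\dots,k_s$ are distinct and lie in $N(B)$ for some $B\subseteq T$ of size $r$. These sets $N(B)$ all contain $k_1,\dots,k_s$, so they lie in one cluster. ∎

Call a set of treatments or outcomes *large* if it contains at least a fixed positive proportion of them. Lemma 3 has the following consequence for large $K$.

**Absorption.** *If $C_0$ is a large subset of a cluster $C$, the set $T\subseteq N_k$ is large, and $(C_0,T)$ has density at least $\eta$, then $k\in C$.*

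Indeed, Lemma 3 gives $B\subseteq T$ with $|N(B)\cap C|\ge s$. The cluster containing $N(B)$ must then be $C$, and $k\in N(B)$.

*Proof of Theorem 2(a).* Put $\theta_i=1-2\rho_i$. Then $\theta_1,\theta_2>0$, one of them exceeds $1/2$, and $\kappa=\max(\theta_1,\,2-1/\theta_2)$. Uniformly over $G,\tilde G\in\mathcal G(a,b)$,
$$|N(p)|\ge K-2a=\{\theta_1+o(1)\}K,\qquad |N_k|\ge P-2b=\{\theta_2+o(1)\}P.$$
In particular $|N(p)|\ge s$. By Proposition 1, it suffices to show that some cluster contains every treatment. Fix $\eta_0<\eta<\eta_1<\kappa$.

*Case 1: $\kappa=2-1/\theta_2$.* Since $\kappa\le\theta_2$, the whole graph $N$ has density at least $\eta$. Lemma 3 gives a large cluster $C$. For any treatments $j,k$,
$$\frac{|N_j\cap N_k|}{|N_k|}\ge1-\frac{2b}{P-2b}=\kappa+o(1).$$
So $(C,N_k)$ has density at least $\eta$, and absorption puts every $k$ in $C$.

*Case 2: $\kappa=\theta_1$.* Fix a treatment $k$. The density between all treatments and $N_k$ is at least $\theta_1-o(1)$. Hence the treatments that are joined to a proportion at least $\eta_1$ of $N_k$ form a large set. By Lemma 3, a large subset $C_0$ of them lies in a cluster $C$. By absorption, $k\in C$.

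Let $e(p)=|N(p)\cap C_0|/|C_0|$ and $T=\{p:e(p)\ge\eta\}$. The mean of $e$ over $N_k$ is at least $\eta_1$, so $T$ is large. Every nonempty subset of $T$ has density at least $\eta$ with $C_0$. Absorption therefore gives
$$\max_{j\notin C}|N_j\cap T|=o(P). \tag{S2}$$

Suppose some treatment lies outside $C$. Starting from it, the same construction gives a different cluster $C'$, with corresponding $C_0',e',T'$. Note that $|C\cap C'|<s=o(K)$.

If $\theta_1>1/2$, count the edges of $N$ that meet $T$. By (S2),
$$\{\theta_1-o(1)\}K|T|\le|C||T|+o(KP).$$
So $|C|\ge\{\theta_1-o(1)\}K$, and the same holds for $C'$. This contradicts $|C\cap C'|=o(K)$.

If $\theta_1\le1/2$, then $\theta_2>1/2$ and $\eta<1/2$. For every $p$,
$$e(p)+e'(p)\le1+e'(p)\,\mathbb 1\{p\in T\}+e(p)\,\mathbb 1\{p\in T'\}.$$
All but $o(K)$ members of the large set $C_0'$ lie outside $C$, so (S2) gives $\sum_{p\in T}e'(p)=o(P)$. Likewise $\sum_{p\in T'}e(p)=o(P)$. Each of $e$ and $e'$ sums to at least $P-2b$. Summing the inequality over $p$ gives $2\theta_2P\le P+o(P)$, again a contradiction.

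Thus $C$ contains every treatment. ∎

### S5. Proof of Theorem 2(b)

In the first two cases, (2) fails for large $K$. The proof of Corollary 1 supplies graphs with $N$ disconnected. As shown in the proof of Theorem 1(b), Proposition 2 then applies for all $r,s$.

In the third case, put $\theta_i=1-2\rho_i$ and choose $\eta\in(\kappa,1)$ with $\lambda_1+\lambda_2<\log(1/\eta)$. Since $\eta>2-1/\theta_2$, we have $\theta_2(1-\eta)<1-\theta_2$. We can therefore choose $\zeta\in(\theta_2,1)$ with $\zeta(1-\eta)<2\rho_2$.

Fix a set $W$ of $\lfloor\zeta P\rfloor$ outcomes. Divide the arrows from treatment $1$ to the outcomes outside $W$ as evenly as possible between $G$ and $\tilde G$. Independently for each $k\ne1$ and $p\in W$, put the arrow $k\to p$ in $G$, in $\tilde G$, or in neither, with probabilities $(1-\eta)/2$, $(1-\eta)/2$ and $\eta$. Add no other arrows.

In each graph the degrees are as follows.

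- Treatment $1$ has $(1-\zeta)P/2+O(1)$ children, and $(1-\zeta)/2<\rho_2$.
- Any other treatment has a binomial number of children with mean at most $\zeta(1-\eta)P/2$, and $\zeta(1-\eta)/2<\rho_2$.
- An outcome in $W$ has a binomial number of parents with mean at most $(1-\eta)K/2$, and $(1-\eta)/2<\rho_1$.
- An outcome outside $W$ has at most one parent.

By Hoeffding's inequality and a union bound, both graphs lie in $\mathcal G(a,b)$ with probability tending to one.

The expected number of complete bipartite subgraphs of $N$ with $s$ treatments other than $1$ and $r$ outcomes in $W$ is at most
$$K^sP^r\eta^{rs}=\exp\left[rs\left\{\frac{\log K}r+\frac{\log P}s-\log\frac1\eta\right\}\right].$$
This tends to zero, since $\lambda_1<\infty$ forces $r\to\infty$. So for large $K$ there are $G,\tilde G\in\mathcal G(a,b)$ with no such subgraph.

Take $\mathcal D=\{1\}$ and any $o\notin W$, so that $1\notin N(o)$. If $|B|=r$ and $1\in N(B)$, then $B\subseteq W$. In that case $N(B)$ contains at most $s-1$ other treatments, so $|N(B)|\le s$. Hence (3) holds, and Proposition 2 finishes the proof. ∎
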